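# Concentration Inequalities for Minimal Matchings of Independent Points in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the length of a minimal matching of $n$ independent points in the unit square has Gaussian tails with an absolute constant. The points may have arbitrary and different distributions. We also obtain bounded variance and exponential tails for every symmetric function of such points which is 1-Lipschitz in each point and does not change when two coincident points are moved together. The proofs rest on a geometric theorem: at most places and scales, a Lipschitz image of the square is doubling and has no holes.

## 1 Introduction

The length of an optimal travelling salesman tour through $n$ uniform points in the unit square has Gaussian tails with a constant independent of $n$ (Rhee and Talagrand [11]). The modern proofs use a space-filling curve to find a tour whose squared edge lengths have a bounded sum. They then apply the convex distance inequality (see [13], [15]) or, for the upper tail, the entropy method (Maurer [7]). These proofs also cover Steiner trees, and they use nothing about the points except independence.

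Minimal matchings have remained outside this theory. Moving one point changes parities along the whole distance moved, so the effect is not controlled by the distance to neighbouring points. Talagrand [15, Section 11] asked whether the Gaussian inequality holds for matchings of uniform points, and whether at least the variance is bounded. The best estimates then known, due to Rhee [10], deteriorate with $n$. Recently Su [14] proved a central limit theorem for samples from a fixed law with almost everywhere positive density. That paper credits Feng with a bound on the variance, obtained from the parities of neighbouring cells. To our knowledge the existing results all concern identically distributed or Poisson points.

We prove the Gaussian inequality for arbitrary independent points, which is the generality in which it is known for tours (Theorem 2). It follows from a variance bound for a whole class of functions, which need not have any locality or additivity (Theorem 1).

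This generality requires a different kind of argument. In Section 3.3 we give a metric space which has the space-filling curve property, so that the results for tours hold there, but in which the variance of the minimal matching grows like $\ln n$. Some further property of the plane must therefore be used.

By symmetrization each point chooses between two positions $a_i$ and $b_i$. We glue $a_i$ to $b_i$ for every $i$. Changes of the configuration then correspond to closed walks in the glued space, and the variance is controlled by the places where this space has holes or grows rapidly. The glued space can be very irregular, and may contain expanders. It is, however, a Lipschitz image of the square, and Theorem 4 shows that this alone limits the number of such places, summed over all scales.

Section 2 states the results and reduces the variance bound to geometry. Section 3 gives applications and the counterexample. The geometric theorem is proved in the appendix.

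## 2 Main Results

Let $Q=[0,1]^2$ and let $X_1,\dots,X_n$ be independent random points of $Q$ with arbitrary laws. The letter $C$ denotes absolute constants, which may change from line to line. Dependence on parameters is shown by subscripts.

For $\mathbf x\in Q^n$ let $mm(\mathbf x)$ be the least total length of $\lfloor n/2\rfloor$ disjoint pairs formed from $x_1,\dots,x_n$. We write $mm(\mathbf x,\mathbf y)$ for the same quantity for the concatenated list, in which any two of the $2n$ points may be paired. By the triangle inequality, deleting two coincident points from a list does not change $mm$.

**Theorem 1** *Suppose that $Z:Q^n\to\mathbb R$ satisfies*

$$|Z(\mathbf x)-Z(\mathbf y)|\le mm(\mathbf x,\mathbf y)\quad\text{for all }\mathbf x,\mathbf y\in Q^n.\tag{1}$$

*Then $Z=Z(X_1,\dots,X_n)$ satisfies $Var(Z)\le C$ and*

$$E\left[e^{\beta(Z-E[Z])}\right]\le e^{C\beta^2}\quad\text{for }|\beta|\le 1/C.\tag{2}$$

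Condition (1) holds if and only if $Z$ is symmetric, is 1-Lipschitz in each argument, and does not change when two coincident points are moved together. For sufficiency, note that a matching of $(\mathbf x,\mathbf y)$ has as many pairs within $\mathbf x$ as within $\mathbf y$. Each pair of the first kind can be merged, moved, and opened into one of the second kind.

The function $mm$ satisfies (1), because

$$mm(\mathbf x)=mm(\mathbf x,\mathbf y,\mathbf y)\le mm(\mathbf x,\mathbf y)+mm(\mathbf y).\tag{3}$$

For this function the restriction on $\beta$ can be removed.

**Theorem 2** *For all $n$, all independent points in $Q$ and all $t>0$,*

$$\Pr\left\{|mm-E[mm]|\ge t\right\}\le 2\exp\left(-t^2/C\right).$$

We do not know whether all functions satisfying (1) have Gaussian tails, and we make no attempt to obtain good constants.

The sensitivity function $\Delta_+=\sum_i(Z-\inf_iZ)^2$ of [7] cannot give these results. If $n$ is even and each $X_i$ is uniform on the same two points at distance 1, then $mm$ is a parity, and $\Delta_+=n$ with probability $1/2$.

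We now state the geometric theorem. Throughout, $\delta$ runs over integer powers of 2, and $B(x,r)$ is a closed ball. A set is $r$-separated if its points are at least $r$ apart, and $N(A,r)$ is the largest cardinality of an $r$-separated subset of $A$.

A *loop* is a finite cyclic sequence of points. It is an *$r$-loop* if consecutive points are at most $r$ apart, and a *triangle* if it has three terms. We identify a loop with the sum modulo 2 of its undirected edges, dropping degenerate edges. Every loop is a sum of triangles on its own vertices.

**Definition 3** *Given a constant $\Lambda\ge1$, a point $x$ of a metric space $Y$ is $\delta$-regular if*

*(i) $N(B(x,20\delta),\delta)\le\Lambda$, and*

*(ii) every $(\delta/\Lambda)$-loop in $B(x,20\delta)$ is a sum of triangles in $Y$ of diameter at most $\delta$.*

**Theorem 4** *There is an absolute constant $\Lambda$ with the following property. If the metric space $Y$ is the image of $Q$ under a 1-Lipschitz map, and $W_\delta$ is the set of its points which are not $\delta$-regular, then*

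$$\sum_{\delta\le1}\delta^2N(W_\delta,\delta)\le C.$$

Each term is trivially bounded, so the content lies in the summability. The statement is modelled on Jones' travelling salesman theorem [6] and the weak geometric lemma of David and Semmes [3], but $Y$ need not be Ahlfors regular, or even doubling. It is also related to the bi-Lipschitz decompositions of Jones [5] and Schul [12] (see also [2]). These discard the part of the square on which the map degenerates, whereas we need to control that part at all scales.

In the rest of this section we derive Theorem 1 from Theorem 4.

Fix $a_i,b_i\in Q$ for $1\le i\le n$, and let $H=\mathbb F_2^n$ with the uniform measure and the standard basis $e_i$. For $h\in H$ let $\mathbf x(h)$ have coordinates $a_i$ where $h_i=0$ and $b_i$ where $h_i=1$. Put $f(h)=Z(\mathbf x(h))$.

A *walk* is a finite sequence of consecutive moves of two kinds. A move along the segment from $x$ to $y$ has cost $|x-y|$ and label $0$. A jump between $a_i$ and $b_i$ has cost $0$ and label $e_i$. Costs and labels add along the walk. In a closed walk with label $g$, the endpoints of the segments agree, up to coincident pairs, with the list $(\mathbf x(h),\mathbf x(h+g))$. Hence (1) gives

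$$|f(h)-f(h+\mathrm{label}(w))|\le\mathrm{cost}(w)\quad\text{for every closed walk }w.\tag{4}$$

Let $H_r$ be the span of the labels of closed walks of cost at most $r$. For a subspace $K\subseteq H$ define

$$v(K)=\sum_{\chi\,:\,\chi|_K\not\equiv1}\hat f(\chi)^2,$$

where $\chi$ runs over the characters of $H$. Then $v(H)=Var(f)$ and $v(K+K')\le v(K)+v(K')$. If $K$ is spanned by the label of one closed walk of cost $r$, then $v(K)\le r^2/4$, by (4) and Parseval's identity.

Treating closed walks one at a time loses logarithmic factors, because a graph can have many cycles and no short ones. The next lemma avoids this loss by following the end of an open walk. The device comes from worm algorithms [9], and the estimate resembles the bound on the relaxation time of lamplighter walks in [8]. The partition is that of Alev, Anari, Lau and Oveis Gharan [1]; we include its short proof.

**Lemma 5** *Let $\Gamma$ be a graph with vertices in $Q$ and $m$ edges. Suppose that each edge carries a walk between its ends of cost at most $r$, and let $H(\Gamma)$ be the span of the labels of the cycles of $\Gamma$. Then $H(\Gamma)$ has a subspace $K$ of codimension at most $m/8$ with $v(K)\le Cmr^2$.*

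**Proof.** Discard isolated vertices. Let $\mathrm{vol}\,S$ be the sum of the degrees in $\Gamma$ of the vertices in $S$, and put $\kappa=1/80$. Starting from the whole vertex set, split a class $A$ into $S$ and $A\setminus S$ whenever $0<\mathrm{vol}\,S\le\frac12\mathrm{vol}\,A$ and at most $\kappa(\mathrm{vol}\,S)^{2/3}$ edges join the two parts. Charge $\kappa(\mathrm{vol}\,S)^{-1/3}$ to each unit of volume in $S$. Between successive charges to the same unit, $\mathrm{vol}\,S$ is at least halved. So each unit pays at most $5\kappa$, and at most $m/8$ edges are cut. Let $K$ be spanned by the labels of cycles lying within the final classes. It has the required codimension.

Fix a final class $A$. We claim that any $g:A\to\mathbb R$ satisfies

$$\max g-\min g\le C\sqrt{\mathcal E},\qquad \mathcal E=\sum_{xy}(g(x)-g(y))^2,\tag{5}$$

where the sum is over the edges within $A$. Let $t_0$ be a median of $g$ with respect to volume. Let $I_j$ be the interval of those $t\ge t_0$ with $2^j\le\mathrm{vol}\{g>t\}<2^{j+1}$. For each $t\in I_j$, at least $\kappa2^{2j/3}$ edges within $A$ leave $\{g>t\}$, and at most $2^{j+1}$ edges occur as $t$ ranges over $I_j$. Integration over $t$ and the Cauchy–Schwarz inequality give $\kappa2^{2j/3}|I_j|\le\sqrt{2^{j+1}\mathcal E}$. Summing over $j\ge0$ and repeating the argument for $-g$ proves (5).

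Choose $o\in A$ and define

$$\lambda(h,x)=\inf\{f(h+\mathrm{label}(w))+\mathrm{cost}(w):w\text{ is a walk from }x\text{ to }o\}.$$

By (4) we have $\lambda(h,o)=f(h)$. If the edge $xy$ has label $g_{xy}$, concatenation of walks gives $|\lambda(h,x)-\lambda(h+g_{xy},y)|\le r$. Take Fourier transforms in $h$ and put

$$\mathcal E_\chi=\sum_{xy}\left(\hat\lambda(\chi,x)-\chi(g_{xy})\hat\lambda(\chi,y)\right)^2.$$

By Parseval's identity, $\sum_\chi\mathcal E_\chi\le m_Ar^2$, where $m_A$ is the number of edges within $A$.

Suppose that $\chi$ equals $-1$ on the label of a cycle in $A$. The product of the numbers $\hat\lambda(\chi,x)\chi(g_{xy})\hat\lambda(\chi,y)$ around this cycle is nonpositive, so one of them is nonpositive. For that edge, $|\hat\lambda(\chi,x)|\le\sqrt{\mathcal E_\chi}$. Applying (5) to $|\hat\lambda(\chi,\cdot)|$ now gives

$$|\hat f(\chi)|=|\hat\lambda(\chi,o)|\le C\sqrt{\mathcal E_\chi}.$$

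Square, sum over these $\chi$, and sum over the classes. ■

**Proposition 6** *$Var(f)\le C$.*

**Proof.** Let $d(x,y)$ be the least cost of a walk from $x$ to $y$. Identifying points at distance zero gives a metric space $Y$, which is a 1-Lipschitz image of $Q$. Choose a representative in $Q$ of each point of $Y$, and fix a cheapest walk between any two distinct representatives.

Let $\mathcal N_\delta$ be a maximal $\delta$-separated subset of $Y$. Let $\Gamma_\delta$ be the graph on $\mathcal N_\delta\cap W_\delta$ in which points at distance at most $3\delta$ are joined by their fixed walk. Write $n_\delta$ for its number of vertices. By Theorem 4, $\sum_{\delta\le1}\delta^2n_\delta\le C$.

We need two observations about a closed walk $w$.

(a) *If $w$ stays within $20\delta$ of a $\delta$-regular point, then its label lies in $H_{6\delta}$.* Cut $w$ into pieces of cost at most $\delta/\Lambda$, and replace the pieces by fixed walks. This changes the label by an element of $H_{2\delta}$. The resulting loop is a sum of triangles, each of cost at most $3\delta$.

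(b) *If no $\delta$-regular point is within $\delta$ of $w$, then its label lies in $H(\Gamma_\delta)+H_{6\delta}$.* Cut $w$ into pieces of cost at most $\delta$, and join each cut point to a nearest point of $\mathcal N_\delta$. These points form a closed path in $\Gamma_\delta$, which differs from $w$ by closed walks of cost at most $6\delta$.

We construct increasing subspaces $K_\delta\supseteq H_{6\delta}$, and write $\rho_\delta$ for the dimension of $H(\Gamma_\delta)$ modulo $K_\delta$. Choose $\delta_0$ so small that $\delta_0^2n\le1$ and that $6\delta_0$ is less than every positive difference of two values of $f$. Put $K_{\delta_0}=H_{6\delta_0}$. By (4), $v(K_{\delta_0})=0$.

Suppose that $K_\delta$ has been defined. Every closed walk of cost at most $12\delta$ falls under (a) or (b). So $H_{12\delta}$ is spanned modulo $K_\delta$ by the labels of at most $\rho_\delta$ such walks, and

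$$v(K_\delta+H_{12\delta})\le v(K_\delta)+36\delta^2\rho_\delta.$$

Next delete from $\Gamma_{2\delta}$ all edges having an endpoint of degree at most $\Lambda$. There are at most $\Lambda n_{2\delta}$ of them. A point within $\delta$ of the walk on a remaining edge has more than $\Lambda$ points of $\mathcal N_{2\delta}$ within distance $13\delta$, so it is not $\delta$-regular. Thus (b) applies to all remaining cycles. It follows that $H(\Gamma_{2\delta})$ has dimension at most $\rho_\delta+\Lambda n_{2\delta}$ modulo $K_\delta$.

By adding suitable edges to a spanning forest of $\Gamma_{2\delta}$, we obtain a subgraph $\Gamma$ with $H(\Gamma)+K_\delta=H(\Gamma_{2\delta})+K_\delta$ and at most $\rho_\delta+(\Lambda+1)n_{2\delta}$ edges. Let $K$ be given by Lemma 5 for $\Gamma$ and $r=6\delta$, and put $K_{2\delta}=K_\delta+H_{12\delta}+K$. Then

$$\rho_{2\delta}\le\tfrac18\rho_\delta+Cn_{2\delta},\qquad v(K_{2\delta})\le v(K_\delta)+C\delta^2(\rho_\delta+n_{2\delta}).$$

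By the first inequality, $S=\sum_{\delta_0\le\delta\le1}\delta^2\rho_\delta$ satisfies $S\le1+S/2+C$. The second then gives $v(K_1)\le C$. Finally $K_1=H$, because each $e_i$ is the label of a closed walk of cost at most $\sqrt2$. ■

**Proof of Theorem 1.** Let $\mathbf X'$ be an independent copy of $\mathbf X$, and take $a_i=X_i$ and $b_i=X_i'$. If $h$ is uniform on $H$ and independent of these points, then

$$Z(\mathbf X)-Z(\mathbf X')\text{ has the law of }f(h)-f(h+\mathbf 1),\tag{6}$$

where $\mathbf 1=(1,\dots,1)$. Proposition 6 therefore gives $Var(Z)\le\sigma^2$ for an absolute constant $\sigma$.

For (2) we use the John–Nirenberg argument. The martingale $M_i=E[Z\mid X_1,\dots,X_i]$ has increments bounded by $\sqrt2$. Given the past up to a stopping time $\tau$, the points are still independent, some of them now being constant. So the conditional variance of $Z$ is at most $\sigma^2$. By Kolmogorov's inequality, the martingale subsequently moves by $2\sigma$ or more from $M_\tau$ with conditional probability at most $1/4$. Iteration gives

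$$\Pr\left\{|Z-E[Z]|\ge j(2\sigma+\sqrt2)\right\}\le4^{-j}\quad\text{for }j=1,2,\dots$$

Expanding the exponential gives (2). ■

## 3 Applications

We first obtain Gaussian tails for matchings. We then give an isoperimetric form of Theorem 1 and the counterexample announced in the introduction.

### 3.1 Minimal Matchings

We use Finner's inequality [4] in the following form. If the $g_q$ are nonnegative functions of independent variables, and each variable enters at most two of them, then $E[\prod_qg_q]\le\prod_qE[g_q^2]^{1/2}$.

**Proof of Theorem 2.** Partition $Q$ into $k^2$ half-open squares $q$ of side $1/k$, with the usual adjustment along $\partial Q$. Let $m_q$ be the value of $mm$ for the points in $q$. Then

$$-6k\le mm-\sum_qm_q\le2k.$$

For the upper bound, pair the leftover points along a path which runs back and forth through the rows of cells. For the lower bound, take an optimal matching and cut the edges leaving $q$ at its boundary. Pair the cut ends along the boundary, at cost at most $4/k$. At most two points of $q$ remain, and they can be paired at cost at most $\sqrt2/k$.

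Let $Z_q$ be the value of $mm$ after all points outside $q$ have been moved to one fixed corner of $q$. Since coincident pairs cancel, $|Z_q-m_q|\le\sqrt2/k$. Hence $|mm-\sum_qZ_q|\le8k$. Also $kZ_q$ is the minimal matching length of independent points in a unit square, so it satisfies (2).

Assume first that each $X_i$ takes at most two values. Then $X_i$ enters at most two of the $Z_q$. Let $C_1$ be the constant in (2). For $|\beta|>1/C_1$ take $k=\lceil2C_1|\beta|\rceil\le3C_1|\beta|$. Finner's inequality gives

$$E\left[e^{\beta(mm-E[mm])}\right]\le e^{16k|\beta|}\prod_qE\left[e^{2\beta(Z_q-E[Z_q])}\right]^{1/2}\le e^{50C_1\beta^2}.$$

For smaller $|\beta|$ the final bound follows directly from (2).

For arbitrary laws, Jensen's inequality, (6) and the Cauchy–Schwarz inequality now give the bound $e^{200C_1\beta^2}$ for all real $\beta$. Markov's inequality completes the proof. ■

The theorem is optimal up to the constant. Put a segment of length $1/(4k)$ at the centre of each of the $k^2$ cells. Place one point at its left end, and a second point at a uniformly chosen end. Then $4k\cdot mm$ is binomial, so $mm$ has variance $1/64$ and is asymptotically normal.

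### 3.2 An Isoperimetric Inequality

**Corollary 7** *For every nonempty Borel set $A\subseteq Q^n$ and $t>0$,*

$$\Pr\{\mathbf X\in A\}\,\Pr\left\{\inf_{\mathbf y\in A}mm(\mathbf X,\mathbf y)\ge t\right\}\le e^{(2-t)/C}.$$

**Proof.** As in (3), the function $Z(\mathbf x)=\inf_{\mathbf y\in A}mm(\mathbf x,\mathbf y)$ satisfies (1). It vanishes on $A$, so the left side is at most $E[e^{-\beta Z}]E[e^{\beta Z}]e^{-\beta t}$. Apply (2) with $\beta=1/C$. ■

The argument for (3) also applies to matchings in any pseudometric dominated by the Euclidean distance, such as travel time in the presence of an arbitrary system of shortcuts. All these matching lengths have bounded variance and exponential tails, with the same absolute constant.

### 3.3 Space-Filling Curves Do Not Suffice

Give $[0,1]$ the metric $\sqrt{|s-t|}$. Every finite subset has a tour whose squared edge lengths sum to at most 2. So the argument of [7] bounds the variance of the tour length for all independent points in this space. Matchings behave differently.

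**Proposition 8** *For every $J\ge1$ there are $n=(9^J-1)/4$ independent points in this space whose minimal matching length has variance $J/36$.*

**Proof.** For $0\le j<J$ divide $[0,1]$ into $9^j$ equal cells, and take the middle ninth of each cell. For each interval so obtained, place one point at its left end and a second point at a uniformly chosen end. Delete coincident pairs.

Consider a shortest remaining interval, of Euclidean length $\ell$. All other points are at Euclidean distance at least $4\ell$ from its ends. For $x,y\ge4\ell$ we have

$$\sqrt\ell+\sqrt{x+y+\ell}\le\sqrt x+\sqrt y.$$

Exchanging partners therefore shows that some optimal matching pairs the two ends. By induction it is optimal to pair the ends of every remaining interval. The length is thus a sum of independent terms, and level $j$ contributes $9^j\cdot9^{-j-1}/4=1/36$ to its variance. ■

## Appendix

We prove Theorem 4. We approximate $Y$ by surfaces which are swept out by well separated curves, and then apply a one-dimensional version of the same approximation to each curve. The stopping time and rising sun constructions are of the kind used in [3] and [6].

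Since $Y$ is compact, we may assume that $Y\subset\ell_\infty$. Fix $\theta=10^{-7}$ and $\Lambda_0=7/\theta$.

**Definition 9** *Let $I,J$ be compact intervals, possibly degenerate, of length at most $R$. An arc of size $R$ is a set $\Psi(I)\subset\ell_\infty$, where*

$$|t-t'|\le\|\Psi(t)-\Psi(t')\|\le2|t-t'|.$$

*A sheet of size $R$ is a set $\Phi(I\times J)\subset\ell_\infty$, where $\Phi$ is $\Lambda_0$-Lipschitz and*

$$\|\Phi(t,s)-\Phi(t',s')\|\ge|t-t'|.$$

*Arcs and sheets are called patches of dimension $k=1$ and $k=2$ respectively. A countable family of patches of dimension $k$ has cost $\sum R^k$. It approximates a set $Y$ below $D$ if, for all $y\in Y$ and $0<s\le D$, some member of size at least $s$ is within distance $s$ of $y$.*

The size of a patch may always be increased, and a single point is a patch of any size.

A patch $P$ of size $R$ is a $\Lambda_0$-Lipschitz image of $[0,R]^k$. Suppose that balls with centres in $P$ and radii $r_i\le R$ cover no point of $P$ more than $m$ times. Comparing the volumes of their preimages gives

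$$\sum_ir_i^k\le CmR^k.\tag{7}$$

**Lemma 10** *The image of a 1-Lipschitz curve $\gamma:[0,\ell]\to\ell_\infty$ is approximated below $\ell$ by arcs of cost at most $C\ell$.*

**Proof.** For an interval $G=[t,t']$ put $c(G)=\|\gamma(t')-\gamma(t)\|$ and $D(G)=\operatorname{diam}\gamma(G)$. If $D(G)>0$ we split $G$ into two parts as follows. If $D(G)\le10c(G)$, split at a point whose image is equidistant from $\gamma(t)$ and $\gamma(t')$. Otherwise split at a point whose image is farthest from $\gamma(t)$. In either case both parts $J$ satisfy $c(J)\ge D(G)/20$.

Given such a part $J=[t_0,t_1]$, choose a linear functional $u$ of norm one with $u(\gamma(t_1)-\gamma(t_0))=c(J)$. Write $t\prec t'$ if

$$u(\gamma(t')-\gamma(t))\ge\tfrac12\|\gamma(t')-\gamma(t)\|.$$

This relation is transitive. Let $F_J$ be a maximal subset of $J$ which contains $t_0,t_1$ and in which $t<t'$ implies $t\prec t'$. It is closed. Interpolate $\gamma$ linearly across the gaps of $F_J$ and parametrize the resulting curve by $u$. This gives an arc containing $\gamma(F_J)$, to which we assign the size $20c(J)$.

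Let $G=[t,t']$ be the closure of a gap, and put $g=u(\gamma(t')-\gamma(t))$. By maximality $D(G)>0$. Its two parts satisfy

$$c(J')+c(J'')\ge\tfrac43g.\tag{8}$$

In the second case of the splitting rule this is clear, since $g\le c(G)<D(G)/10$. In the first case put $c=c(J')=c(J'')$. By maximality the splitting point $\tau$ does not satisfy $t\prec\tau\prec t'$. Hence $g\le c+c/2$, which is (8).

Start by splitting $[0,\ell]$, unless $\gamma$ is constant, and repeat the construction in all gaps. Let $c_i\le\ell$ and $f_i$ be the sums of $c(J)$ and of $|F_J|$ in generation $i$. Since $u\circ\gamma$ is 1-Lipschitz, (8) gives $c_i\le f_i+\frac34c_{i+1}$. The sets $F_J$ are disjoint up to null sets, so $\sum f_i\le\ell$ and therefore $\sum c_i\le7\ell$. Add one point of the curve as an arc of size $\ell$. The total cost is at most $141\ell$.

It remains to approximate $\gamma(t)$ at a given scale $s$. If $s\ge D([0,\ell])$, the added point suffices. Otherwise follow nested parts and gaps containing $t$, counting $[0,\ell]$ as the first gap. Since $c_i\to0$, there is a last gap with $D(G)>s$. Its part $J\ni t$ has an arc of size at least $s$. Either $t\in F_J$, or $t$ lies in a gap of $F_J$ whose image has diameter at most $s$. In both cases this arc is within $s$ of $\gamma(t)$. ■

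**Lemma 11** *The image of a 1-Lipschitz map $V:Q\to\ell_\infty$ is approximated below 1 by sheets of cost at most $C$.*

**Proof.** We use closed dyadic squares $q\subseteq Q$, of side $r_q$, and write $V_q$ for the coordinatewise mean of $V$ on $q$. Call $q$ *steep* if, for some coordinate of $V$ and one of the two axis directions, the oscillation of this coordinate along the parallel segments across $q$ has average at least $\theta r_q$.

*Step 1. A steep square $q$ contains a closed set $F_q$ of area at least $\theta r_q^2/4$ such that $V(F_q)$ lies in a sheet of size $8r_q$.*

Say $q=[0,r]^2$ and the direction is horizontal. For $u$ equal to the coordinate or its negative, $\max_\tau u(\tau,x_2)-u(0,x_2)$ has average at least $\theta r/2$. Put

$$\tilde u(x_1,x_2)=\max_{0\le\tau\le x_1}\left(u(\tau,x_2)+\tfrac\theta4(x_1-\tau)\right),\qquad F_q=\{\tilde u=u\}.$$

The function $\tilde u$ is 1-Lipschitz in each variable. Its slope in $x_1$ is at least $\theta/4$, with equality off $F_q$. Its increase across $q$ has average at least $\theta r/2$. This gives the bound on the area of $F_q$.

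Extend $\tilde u$ to $\mathbb R\times[0,r]$ with horizontal slope $\theta/4$, and extend the other coordinates of $V|_q$ with slope zero. Let $\tilde V$ be the map so obtained, with $\pm\tilde u$ in place of the coordinate $\pm u$. The map $\psi(x)=(\tilde u(x),x_2)$ is a bijection of the strip onto itself, and its inverse is $\Lambda_0$-Lipschitz. The restriction of $\tilde V\circ\psi^{-1}$ to $\tilde u(q)\times[0,r]$ defines the required sheet.

*Step 2. Approximation by a map with a small Lipschitz constant.*

A *leaf* is a maximal dyadic square among those which meet a steep square of their own size. For each $x\in Q$ fix a nested sequence of dyadic squares containing $x$. Let $r(x)$ be the side of the leaf in this sequence, or 0 if there is none. We claim that

$$\|V(x)-V(x')\|\le72\theta|x-x'|+2r(x)+2r(x').\tag{9}$$

If $q$ is not steep, the mean of $V$ on any side of $q$ is within $\theta r_q$ of $V_q$. Moreover each coordinate has mean absolute deviation at most $2\theta r_q$ on $q$, so the mean on any child of $q$ is within $8\theta r_q$ of $V_q$.

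Inequality (9) is trivial if $|x-x'|\le2\max\{r(x),r(x')\}$. Otherwise the two sequences contain squares $q,q'$ which meet and have a common side $\sigma$ with $\max\{r(x),r(x')\}<\sigma\le2|x-x'|$. No square of side $\sigma$ meeting $q$ is steep, so $\|V_q-V_{q'}\|\le4\theta\sigma$. Passing down the sequence of $x$ gives $\|V(x)-V_q\|\le16\theta\sigma+2r(x)$, and similarly for $x'$. This proves (9).

Now define, coordinatewise,

$$V'(x)=\inf_{z\in Q}\left(V(z)+2r(z)+72\theta|x-z|\right).$$

This map is $72\theta$-Lipschitz, and by (9) it satisfies $\|V'(x)-V(x)\|\le2r(x)$.

*Step 3. Reduction of area.*

For each leaf choose a steep square of the same size which meets it, and let $\mathcal S$ be the set of maximal chosen squares. Call a dyadic square $p$ contained in a leaf *served* if it meets the boundary of that leaf, or if $p\subseteq q$ and $p\cap F_q\ne\emptyset$ for some $q\in\mathcal S$. Let $\mathcal U$ be the set of maximal unserved squares contained in leaves. These have side at most $1/2$. We claim that

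$$\sum_{w\in\mathcal U}r_w^2\le1-\theta/37.\tag{10}$$

Let $\alpha$ be the total area of the leaves. They are covered by the concentric triples of the squares in $\mathcal S$. So by Step 1 the set $F=\bigcup_{q\in\mathcal S}F_q$ has area at least $\theta\alpha/36$.

A square $w\in\mathcal U$ cannot strictly contain a square $q\in\mathcal S$. Indeed $q$ meets a leaf of its own size, which would differ from the leaf containing $w$, and then $w$ would meet the boundary of its leaf. If $w\subseteq q$, then $w$ misses $F_q$ by definition. Thus $w\cap F$ is a null set. The left side of (10) is therefore at most $\min\{\alpha,1-\theta\alpha/36\}$, which proves the claim.

*Step 4. The recursion.*

We take the following patches.

- The sheets of Step 1, for $q\in\mathcal S$.
- One point of $V(p)$, with size $8r_p$, for every dyadic square $p$ which lies in a leaf and meets its boundary.
- The image under $V$ of the centre of each $w\in\mathcal U$, with size $8r_w$.
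- The image under $V'$ of the centre of $Q$, with size 1.

Their cost is at most $64+512+64+1=641$.

We then repeat the whole construction, after rescaling, for each $V|_w$ with $w\in\mathcal U$ and for $V'$. We double the sizes of all patches obtained from $V'$. By (10), each round of the recursion multiplies the bound on the cost by at most

$$1-\theta/37+(144\theta)^2<1.$$

So the total cost is bounded by an absolute constant.

It remains to approximate $V(x)$ at a scale $s\le1$. Suppose first that $s\ge4r(x)$. Then it suffices to find a patch of size at least $s$ within $s/2$ of $V'(x)$. If $s>144\theta$, the last patch in the list has this property. Otherwise we pass to $V'$ at scale $s/2$.

If $s<4r(x)$, let $p$ be the square in the sequence of $x$ with $s/8<r_p\le s/4$. It lies in a leaf. If $p$ is served, a patch of the first or second kind suffices. Otherwise $p\subseteq w$ for some $w\in\mathcal U$. If $s>r_w$, the patch of the third kind suffices. If $s\le r_w$, we pass to $V|_w$.

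Each passage at least doubles the normalized scale and keeps it at most 1. So the process ends after finitely many steps with a suitable patch. ■

Say that two sets *agree at $(x,\delta,L)$* if every point of either set which lies in $B(x,L\delta)$ is within $\delta/L$ of the other set. The next lemma shows that at most places an approximated set agrees with a single patch.

**Lemma 12** *For every $L\ge1$ there is $L'\ge L$ with the following property. Let the compact set $Y$ be approximated below $D$ by patches of dimension $k$ and cost $A$. Suppose that each patch $P$, of size $R$, has subsets $U_\delta(P)$ for $\delta\le R$ such that*

$$\sum_{\delta\le R}\delta^kN(U_\delta(P),\delta/L')\le bR^k,\qquad N(P\cap B(p,L'\delta),\delta/L')\le b\quad\text{for }p\in P\setminus U_\delta(P).\tag{11}$$

*Then there are sets $U_\delta\subseteq Y$ with*

$$\sum_{\delta\le D}\delta^kN(U_\delta,\delta/L)\le C_{L,b}A$$

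*and the following property. For every $x\in Y\setminus U_\delta$, some patch $P$ of size at least $\delta$ agrees with $Y$ at $(x,\delta,L)$ and has a point outside $U_\delta(P)$ within $\delta/L$ of $x$.*

**Proof.** Let $M\ge16L$ be a power of 2, and put $L'=2M$.

We select *discs*, running through the dyadic scales $s\le D$ in decreasing order. As long as some $y\in Y$ is farther than $4s$ from all discs selected so far, take a patch $P$ of size at least $s$ and a point $p\in P$ within $s$ of $y$. Select the disc $P\cap B(p,s)$, of radius $s$. By compactness each stage is finite.

The distance between two discs exceeds twice the smaller radius. In particular the discs are disjoint, and (7) gives $\sum s^k\le CA$, the sum being over all discs.

Fix $\delta$ and consider only discs of radius at least $\delta/M$. Call them *small* if the radius is at most $M\delta$, and *large* otherwise. The numbers $m_\delta$ of small discs satisfy $\sum_\delta\delta^km_\delta\le C_LA$.

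Each $x\in Y$ is within $\delta/(4L)$ of a point $\pi(x)$ of some disc $\Delta(x)$. Let $P(x)$ be the patch of this disc. Define $U_\delta$ as the set of points $x$ of the following three types.

1. The size of $P(x)$ is less than $\delta$, or $\pi(x)\in U_\delta(P(x))$.
2. The point is not of type 1, and a small disc meets $B(x,2L\delta)$.
3. The point is not of type 1, and some point of $P(x)\cap B(x,L\delta)$ is farther than $\delta/L$ from $Y$.

Suppose that $x\notin U_\delta$ and $x'\in Y\cap B(x,L\delta)$. Then $\Delta(x)$ and $\Delta(x')$ are large and within $3L\delta$ of each other, so they are equal. Since $x$ is not of type 3, it follows that $P(x)$ agrees with $Y$ at $(x,\delta,L)$.

For each $\delta$ take a $(\delta/L)$-separated subset of $U_\delta$. We count its points with weight $\delta^k$. Their images under $\pi$ are $\delta/(2L)$-separated.

For type 1, a patch of size $R$ contributes at most $bR^k$ from the scales $\delta\le R$. The only other scales at which it occurs are $R<\delta\le MR$, and these contribute at most $C_LR^k$.

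For the other two types we use a consequence of (11): at most $b$ of the points $\pi(x)$ can belong to the same patch and lie in a set of diameter at most $2M\delta$.

Among the points of type 2, each small disc therefore occurs as $\Delta(x)$ at most $b$ times. Now consider those $x$ for which $\Delta(x)$ is large and a given small disc meets $B(x,2L\delta)$. The small disc is within $3L\delta$ of a large one, so its radius is at most $3L\delta/2$. The points $\pi(x)$ thus lie in a set of diameter at most $9L\delta$, and hence in the same large disc. There are at most $b$ of them. Altogether there are at most $2bm_\delta$ points of type 2.

For type 3, fix a patch $P$ of size $R$. For each $\delta\le R$ take a maximal $(\delta/L)$-separated subset $S_\delta$ of

$$\{z\in P:\delta/L<\operatorname{dist}(z,Y)\le L\delta\}.$$

The balls $B(z,\delta/(3L))$ with $z\in S_\delta$ are disjoint, and on them the distance to $Y$ lies between $\delta/(2L)$ and $2L\delta$. As $\delta$ varies they therefore overlap at most $C_L$ times. By (7), $\sum_\delta\delta^k|S_\delta|\le C_LR^k$. If $x$ is of type 3 and $P(x)=P$, then $\pi(x)$ is within $3L\delta$ of $S_\delta$. So there are at most $b|S_\delta|$ such points.

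Summing over scales and patches completes the proof. ■

Arcs satisfy (11) with $U_\delta(P)=\emptyset$ and $b=C_{L'}$. So Lemmas 10 and 12 show that a curve agrees with an arc at most places and scales. We now apply this to the curves which sweep out a sheet.

**Lemma 13** *There is an absolute constant $C_0\ge22$ with the following property. For every $L'\ge C_0$ there is $b$ such that every sheet $P$, of size $R$, has subsets $U_\delta(P)$ satisfying (11) with $k=2$. Moreover, if $\delta\le R$ and $p\in P\setminus U_\delta(P)$, then every $\delta/(2C_0)$-loop in $P\cap B(p,22\delta)$ is a sum of triangles in $P\cap B(p,C_0\delta)$ of diameter at most $\delta/2$.*

**Proof.** Write $L$ for $L'$, and let $P=\Phi(I\times J)$. The *slice* $P_t=\Phi(\{t\}\times J)$ at *level* $t$ is a curve of length at most $\Lambda_0R$. By Lemmas 10 and 12 there are sets $U^t_\delta\subseteq P_t$ with

$$\sum_{\delta\le R}\delta\,n_\delta(t)\le C_LR,\qquad n_\delta(t)=N\left(U^t_\delta,\delta/(10L)\right),\tag{12}$$

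such that $P_t$ agrees with an arc at $(z,\delta,10L)$ for every $z\in P_t\setminus U^t_\delta$.

*The exceptional sets.* Put $\varepsilon=1/(4\Lambda_0L)$. Divide $I$ into the least possible number of equal intervals of length at most $\varepsilon\delta$. There are at most $2R/(\varepsilon\delta)$ of them. In each interval choose a level which minimizes $n_\delta$, and let $T_\delta$ be the set of chosen levels. The minima form a step function below $n_\delta$, so averaging (12) over $I$ gives

$$\sum_{\delta\le R}\delta^2\sum_{t\in T_\delta}n_\delta(t)\le C_LR^2.\tag{13}$$

Let $U_\delta(P)$ consist of the points of $P$ within $2L\delta$ of $\bigcup_{t\in T_\delta}U^t_\delta$.

Call the points of $P_t\setminus U_\delta^t$, for $t\in T_\delta$, *smooth*. A ball of radius $4L\delta$ meets at most $C_L$ chosen slices. If a slice has a smooth point in the ball, then its part in the ball lies within $\delta/(10L)$ of an arc. Hence the ball contains at most $C_L$ smooth points which are $\delta/(2L)$-separated.

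Every point of $P$ can be moved by at most $\delta/(4L)$ onto a chosen slice. This turns $(\delta/L)$-separated sets into $\delta/(2L)$-separated sets. If $p\notin U_\delta(P)$, all points of $P\cap B(p,L\delta)$ are moved to smooth points. This gives the second inequality in (11).

For the first inequality, take maximal $\delta/(10L)$-separated subsets of the sets $U^t_\delta$ with $t\in T_\delta$. Together they have at most $m=\sum_{t\in T_\delta}n_\delta(t)$ points. Of a $(\delta/L)$-separated subset of $U_\delta(P)$, at most $m$ points are moved to points which are not smooth. The others are moved to smooth points within $4L\delta$ of one of these at most $m$ points. So $N(U_\delta(P),\delta/L)\le C_Lm$, and (13) applies.

*Filling loops.* Let $p\notin U_\delta(P)$ and $\delta/(2L)\le\sigma\le\delta$. From now on all constants are independent of $L$. The points of chosen slices in $B(p,L\delta)$ are smooth, which has two consequences within this ball.

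(a) *Two points of a chosen slice at distance at most $C\sigma$ are joined by a chain in that slice with steps at most $3\sigma$ and diameter at most $C'\sigma$.* Take points along the corresponding part of the arc, and replace them by points of the slice within distance $\sigma$.

(b) *A $C\sigma$-loop in a chosen slice is a sum of triangles on its own vertices, of diameter at most $C'\sigma$.* Assign to each vertex a point of the arc within distance $\sigma$, and order the vertices by the parameter of the arc. Replace every edge by the path through all vertices between its ends. Each replacement adds a loop of diameter at most $C'\sigma$. The result is a cycle modulo 2 supported on a path, so it is zero.

Starting with the lowest level in $T_\delta$, repeatedly retain the next level which is at least $\sigma$ higher. Since $2\varepsilon\delta\le\sigma$, consecutive retained levels differ by between $\sigma$ and $2\sigma$.

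Take a $\sigma$-loop in $P\cap B(p,22\delta)$. In each vertex $\Phi(t,s)$ round $t$ down to a retained level, or up to the lowest one if necessary. This changes $t$ by at most $2\sigma$. All edges now have length at most $(1+4\Lambda_0)\sigma$ and join equal or consecutive retained levels.

If more than one level is occupied, move the vertices on the highest one to the next retained level below, keeping $s$ fixed. The affected edges now lie in one slice and have length at most $(1+8\Lambda_0)\sigma$. Replace them by chains using (a). This restores the bound $(1+4\Lambda_0)\sigma$ on all edges, and we repeat the operation.

Each operation changes the loop by a sum of loops of diameter at most $C\sigma$, all within $C\sigma$ of its previous position. After at most $C\delta/\sigma$ operations only one level is occupied, and (b) applies. Thus the original loop is a sum of triangles of diameter at most $C_0\sigma$ in $P\cap B(p,C_0\delta)$, for an absolute constant $C_0$. As $L\ge C_0$, we have stayed in the ball where (a) and (b) hold. Take $\sigma=\delta/(2C_0)$. ■

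**Proof of Theorem 4.** Put $L=6C_0$. Take $L'$ from Lemma 12 and $b$ from Lemma 13, and let $\Lambda=\max\{b,L\}$. Lemmas 11, 12 and 13 give sets $U_\delta\subseteq Y$ with $\sum_{\delta\le1}\delta^2N(U_\delta,\delta)\le C$. It suffices to show that every $x\in Y\setminus U_\delta$ is $\delta$-regular.

Let the sheet $P$ and the point $p\in P\setminus U_\delta(P)$ be given by Lemma 12 for $x$. Every point of $Y\cap B(x,20\delta)$ can be moved by at most $\delta/L$ into $P\cap B(p,22\delta)$. So (11) gives condition (i) of Definition 3.

The same move turns a $(\delta/\Lambda)$-loop in $Y\cap B(x,20\delta)$ into a $\delta/(2C_0)$-loop in $P$. By Lemma 13, this loop is a sum of triangles of diameter at most $\delta/2$ in $P\cap B(x,L\delta)$. Move each of their vertices by at most $\delta/L$ back into $Y$. We obtain a loop in $Y$ which is a sum of triangles of diameter at most $\delta$. It differs from the original loop by a sum of quadrilaterals in $Y$ of diameter at most $5\delta/L\le\delta$. This proves condition (ii). ■
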